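\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\vnorm}[1]{\left\|#1\right\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{On shift sequences that take the tensor power method to the computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric rank-one tensor with $m$ modes and dimension $n$, hidden in Gaussian noise, can be recovered in polynomial time once the signal-to-noise ratio exceeds about $n^{(m-2)/4}$. This exponent is conjectured to be optimal. The power method needs about $n^{(m-2)/2}$, and the known remedies add smoothing, averaging or a spectral start. We show that the gap can be closed with the shift parameter of the Shifted Symmetric Higher Order Power Method (SS-HOPM). We set a vanishing fraction of the entries to zero, which makes the first coordinate vector a spurious eigenvector, and start next to that vector. For every odd $m$ and every $\epsilon>0$ we construct one sequence of polynomially many real shifts, independent of the data, with which SS-HOPM converges to the principal eigenvector with high probability at signal-to-noise ratio $n^{(m-2)/4+\epsilon}$. For even $m$ we come within $1/4$ of the conjectured exponent. The iteration stores one vector, and uses no momentum, restart or injected noise. The shifts make one part of the spectrum of the Hessian generate test vectors while another part sums the responses.
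\end{abstract}

\section{Introduction}

Independent Components Analysis and the optimization of a homogeneous polynomial on the sphere both lead to the principal eigenvector of a symmetric tensor, which determines its best symmetric rank-one approximation \cite{KR}. The standard way to compute tensor eigenvectors is SS-HOPM \cite{KM}. It stores one vector and has one parameter, the shift. O'Hara \cite{OHara} studied it for a rank-one tensor plus noise. He found that the shift affects which spurious eigenvectors are stable and how often the principal one is found, and he asked which shift is best for recovering the rank-one term.

For Gaussian noise this problem is now called tensor PCA \cite{MR}, and a good deal is known. Scale the noise to have spectral norm of order one, and let $\lambda$ be the size of the rank-one term. Spectral and sum-of-squares methods succeed from about $\lambda=n^{(m-2)/4}$ \cite{MR,HSS,HSSS}, and no polynomial-time method is believed to achieve a smaller exponent. For the unshifted power method with unsymmetrized noise the exponent is $(m-2)/2$. Wu and Zhou \cite{WZ}, sharpening \cite{HHYC}, showed that long runs gain a polylogarithmic factor, and conjectured that polynomially long runs gain no more. The same exponent appears for gradient flow and Langevin dynamics \cite{BGJ}.

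The local methods known to do better keep more than the current point. They smooth the objective \cite{ADGM}, average the gradient over replicas \cite{BCR}, or restart from a time average of the trajectory. The last approach, of Das and Schramm \cite{DS} and Khoury \cite{Khoury}, is the closest to ours. Das and Schramm ask whether a temperature schedule could replace the average. For $m=3$ and a class of high-temperature schedules, Khoury shows that it cannot.

We ask the corresponding question about SS-HOPM. How much can be gained by choosing the shifts, if they may vary with time but may not depend on the data? Theorem~\ref{thm::main} lowers the exponent $(m-2)/2$ to
\[
 \frac{m-2}{4}\quad(m\text{ odd}),\qquad\qquad \frac{m-2}{4}\cdot\frac{m}{m-1}\quad(m\text{ even}),
\]
up to an arbitrary $\epsilon>0$. For $m=3$ it goes from $1/2$ to $1/4$, and for $m=4$ from $1$ to $2/3$.

Two qualifications should be stated at once. First, we erase a fixed set of entries before iterating, so that a spurious eigenvector is known in advance. For $m=3$ and $m=4$ these are just the $n$ entries $\cA_{i1\dots1}$ and their permutations. Second, the theorem concerns exact arithmetic. The number of steps is a polynomial of high degree, and some shifts are exponentially small. It shows what the iteration is capable of, and is not a practical recipe.

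In Section~\ref{sec::structure} we describe SS-HOPM near the spurious eigenvector. In Section~\ref{sec::shifts} we construct the shifts, and in Section~\ref{sec::application} we prove that they recover the rank-one term. The vector they compute is a weighted version of the partial trace used in \cite{HSSS,ADGM}. We also borrow the recursive ordering of Chebyshev roots \cite{LF,AGZ} and the Bernstein--Szeg\H{o} polynomials \cite{Szego}. The new point is that real shifts can carry out the summation inside a single iterate.

\section{Background and notation}

For a symmetric $m$-mode tensor $\cA$, the vector $\cA x^{m-1}$ is its contraction with $x$ in all modes but one. A unit vector $x$ is an {\em eigenvector} if $\cA x^{m-1}$ is a multiple of $x$, and it is {\em principal} if the multiple has the largest possible magnitude. Norms are Euclidean for vectors and spectral for matrices and tensors.

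Fix $m\ge3$ and $0<\epsilon\le1/4$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$ and $\epsilon$. The dimension $n$ is large, and {\em with high probability} means with probability $1-o(1)$. Let
\begin{equation}\label{eqn::model}
 \cA=\lambda\,a^{\otimes m}+\cE,\qquad \vnorm{a}=1,\qquad \frac1{\log n}\le\sqrt n\,|a_1|\le\log n,\qquad 0<\lambda\le n^{\frac{m-2}2-\epsilon}.
\end{equation}
Here $\cE$ is the average, over all permutations of the modes, of an array of independent $N(0,1/(16n))$ variables. With high probability $\vnorm{\cE}\le C$ \cite{MR}. The condition on $a_1$ holds with high probability if $a$, or the coordinate system, is uniformly random.

Fix an even integer $r$ with $2\le r\le m-1$. The {\em weight} of an entry is the number of its indices that differ from $1$. Let $\cB$ be $\cA$ with all entries of weight at most $r$, except those of weight $2$, set to zero. This affects a fraction $O(1/n)$ of the entries, and it gives $\cB e_1^{m-1}=0$. We study SS-HOPM in the form
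\begin{equation}\label{eqn::sshopm}
 x_{t+1}=\frac{\cB x_t^{m-1}+\alpha_tx_t}{\vnorm{\cB x_t^{m-1}+\alpha_tx_t}},\qquad x_0=\frac{(1,\tau g)}{\vnorm{(1,\tau g)}},
\end{equation}
where $g\in\mathbb R^{n-1}$ is an independent standard Gaussian vector.

We use the parameters
\[
 \delta=n^{-\epsilon/(10m)},\qquad s=\lceil(r/2)\log_Ln\rceil,\qquad N=L^s\asymp n^{r/2},\qquad M=9^s .
\]
The constant integer $L\ge2$ is chosen so large that $M\le\delta^{-1/10}$. Let $\ell_0$ be the least integer with $3^{\ell_0}\ge n^{20m}$.

We will work on two short intervals of a spectral variable $\mu$. Put $\nu_1=-1/4$ and $\nu_2=1/4$. For constant integers $D_1\ge D_2$, fixed in Section~\ref{sec::shifts}, define
\[
 u_k=\frac{\mu-\nu_k}{\delta},\qquad q_k(u)=\prod_{i=1}^{D_k}\Bigl(1-\frac ui\Bigr),\qquad Y_k(\mu)=\frac{u_k\,q_k(u_k)}{\delta}\qquad(k=1,2).
\]
The {\em window} $I_k$ is the interval around $\nu_k$ on which $|Y_k|\le1/2$, and its {\em core} is the part where $|Y_k|\le1/4$. Both have length $\asymp\delta^2$. On $I_k$ write $Y_k=\cos\theta$ with $\pi/3\le\theta\le2\pi/3$. The points where $3^{\ell_0}\theta\in\pi\mathbb Z$ divide $I_k$ into {\em cells}, whose lengths lie between $n^{-20m-1}$ and $n^{-20m}$. The {\em phase} $\psi\in[0,\pi]$, defined by $\cos\psi=\cos3^{\ell_0}\theta$, is a coordinate on each cell.

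Two facts about products of cosines will be needed. If $t=\sum_it_i3^i$ in base three, let $\mathrm{rev}(t)=\sum_it_i3^{-i-1}$.

\begin{lem}\label{lem::cos}
Let $\phi_t=\phi_0+2\pi\,\mathrm{rev}(t)$. If $3^\ell$ divides $t_0$, then
\begin{equation}\label{eqn::run}
 \prod_{t_0\le t<t_0+3^\ell}(2\cos\theta-2\cos\phi_t)=2\cos3^\ell\theta-2\cos3^\ell\phi_{t_0}.
\end{equation}
The product over any set of consecutive integers in $[0,T)$ has magnitude at most $(3T)^6$.
\end{lem}

\begin{proof}
The angles in (\ref{eqn::run}) are $\phi_{t_0}$ plus all multiples of $2\pi/3^\ell$. The identity follows on writing each factor as $\zeta^{-1}(\zeta-e^{i\phi_t})(\zeta-e^{-i\phi_t})$ with $\zeta=e^{i\theta}$. A set of consecutive integers splits into at most $4(1+\log_3T)$ such runs, and each contributes at most $4$.
\end{proof}

For a word $j=(j_1,\dots,j_s)\in\{1,\dots,L\}^s$, take $\phi_0=\pi/2$ and put
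\[
 o_i=\ell_0+2L(s-i),\qquad t(j)=\sum_{i=1}^s3^{o_i+j_i},\qquad P_j=\prod_{0\le t<t(j)}(2\cos\theta-2\cos\phi_t).
\]
There are $N$ words, and $t(j)$ increases in lexicographic order.

\begin{lem}\label{lem::patterns}
Each $P_j$ depends only on the phase $\psi$, and $P_j^2\le M$. If $\psi$ is uniform on $[0,\pi]$, then $\E P_j^2\ge1$, and $\E(\sum_jc_jP_j)^2\le3^s\sum_jc_j^2$ for all real $c_j$.
\end{lem}

\begin{proof}
Apply (\ref{eqn::run}) to the $s$ successive runs of lengths $3^{o_i+j_i}$. This gives
\[
 P_j=\prod_{i=1}^s\bigl(2\cos(3^{2L(s-i)+j_i}\psi)-c_{j,i}\bigr).
\]
Successive exponents differ by at least $L+1$. So the angle $3^\ell\phi_{t_0}$ of each run is within $3\pi\cdot3^{-L-2}$ of an odd multiple of $\pi/2$, and $|c_{j,i}|\le3^{1-L}$. In particular $|P_j|\le3^s$.

The product of the $i$th factors of $P_j$ and $P_{j'}$ has nonzero frequencies only between $3^{2L(s-i)+1}$ and $2\cdot3^{2L(s-i)+L}$. Each of these exceeds the sum of the largest frequencies of all later factors. The mean therefore factors:
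\[
 \E P_jP_{j'}=\prod_{i=1}^s\bigl(2\cdot\mathbf 1[j_i=j'_i]+c_{j,i}c_{j',i}\bigr).
\]
This matrix has diagonal entries at least $1$ and absolute row sums at most $(2+L9^{1-L})^s\le3^s$.
\end{proof}

\section{Structure of the iteration near a spurious eigenvector}
\label{sec::structure}

For indices in $\{2,\dots,n\}$ define
\[
 H_{ij}=(m-1)\cA_{ij1\dots1},\qquad \cQ_{i_0\dots i_r}=\tbinom{m-1}{r}\cA_{i_0\dots i_r1\dots1},\qquad b=(a_2,\dots,a_n).
\]
If $\vnorm{\cE}\le C$ and $\vnorm z\le1$, then $\vnorm{\cQ}\le n^m$, and sorting the entries by weight gives
\begin{equation}\label{eqn::taylor}
 \cB(1,z)^{m-1}=\Bigl(O(n^m\vnorm z^2),\ Hz+\cQ z^r+O(n^m\vnorm z^{r+1})\Bigr).
\end{equation}
Write an iterate as $x=\varsigma(1,z)/\vnorm{(1,z)}$ with $\varsigma=\pm1$. For $0<|\xi|\le1$, a {\em step with root $\xi$} is a step of (\ref{eqn::sshopm}) with $\alpha=-\varsigma^m\xi$. The {\em multiplier} of a list of roots is $P(\mu)=\prod_t(1-\mu/\xi_t)$. We write $P_{<t}$ and $P_{>t}$ for the products over the steps before and after step $t$.

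\begin{lem}\label{lem::local}
Suppose $\vnorm{\cE}\le C$ and $\vnorm H\le1$.

(a) If $n^{m+1}\vnorm z^2\le|\xi|$, a step with root $\xi$ replaces $\varsigma$ by $-\varsigma^{m-1}\mathrm{sign}\,\xi$, and replaces $z$ by
\[
 (I-H/\xi+R)z-\xi^{-1}\cQ z^r+O(n^{2m}\xi^{-2}\vnorm z^{r+1}).
\]
Here $R$ is a linear combination of $I$ and $H$, and $\vnorm R=O(n^m\xi^{-2}\vnorm z^2)$.

(b) Take at most $n^C$ steps with roots $|\xi_t|\ge\exp(-n^C)$. There is $\Gamma=\exp(n^{O(1)})$ such that every $z$ with $\vnorm z\le1/\Gamma$ is sent to
\begin{equation}\label{eqn::expansion}
 \tilde P(H)z-\sum_t\xi_t^{-1}P_{>t}(H)\,\cQ\bigl(P_{<t}(H)z\bigr)^r+O(\Gamma\vnorm z^{r+1}),
\end{equation}
where $\tilde P$ is a polynomial, depending on $z$, with $\|\tilde P(H)-P(H)\|\le\Gamma\vnorm z^2$.
\end{lem}

\begin{proof}
The new iterate is a positive multiple of
\[
 \varsigma^{m-1}\bigl[\cB(1,z)^{m-1}-\xi(1+\vnorm z^2)^{(m-2)/2}(1,z)\bigr].
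\]
Insert (\ref{eqn::taylor}) and divide by the first coordinate of the bracket, which is $-\xi+O(n^m\vnorm z^2)$. This proves (a).

For (b), each step enlarges $\vnorm z$ by a factor of at most $\exp(n^{O(1)})$, and hence so does the whole list. Unroll (a), and let $\tilde P(H)$ be the product of the matrices $I-H/\xi_t+R_t$. In the terms containing $\cQ$, drop the $R_t$ and replace the current vector by $P_{<t}(H)z$. Each replacement costs at most $\exp(n^{O(1)})\vnorm z^{r+1}$.
\end{proof}

The signs $\varsigma$ depend only on the roots, so a fixed list of roots is a fixed list of shifts. To first order, SS-HOPM applies a polynomial in $H$. This alone will not find $a$, because the rank-one term in $H$ is too small to produce an outlying eigenvalue. We will use the sum in (\ref{eqn::expansion}).

Let $(\mu_l,v_l)$ be the eigenpairs of $H$. Put $b_l=v_l^Tb$ and $\eta=n^{-1+1/m}$. Let $\mathcal G$ be the $\sigma$-field generated by the eigenvectors, the eigenvalues outside $I_1\cup I_2$, and the cells that contain the other eigenvalues.

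\begin{lem}\label{lem::spectrum}
The following hold with high probability.

(a) $n^{-2}\le|\mu_l|\le1$ for all $l$.

(b) $\max_lb_l^2\le C\eta$. The sum of $b_l^2$ over $\mu_l\in I_k$ is at most $C\delta^2$, and the sum over the cells contained in the core of $I_k$ is at least $c\delta^2$.

(c) Given $\mathcal G$, the phases of the eigenvalues in $I_1\cup I_2$ have joint density uniformly $1+o(1)$ with respect to independent uniform phases.
\end{lem}

\begin{proof}
We have $H=H_0+\lambda_Hbb^T$ with $\lambda_H=(m-1)\lambda a_1^{m-2}=o(1)$. The matrix $H_0$ belongs to the Gaussian orthogonal ensemble, and its semicircle has radius $\frac12\sqrt{1-1/m}\in(0.4,0.5)$. So $\vnorm H\le1$ with high probability. By \cite[Theorem~2]{APSSS}, which allows any deterministic symmetric matrix to be added to $H_0$, an interval $K$ contains at least $i$ eigenvalues with probability at most $(Cn|K|)^i$. The case $i=1$ proves (a). The case $i=2$ shows that with high probability all gaps exceed $2n^{-4}$.

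By the isotropic semicircle law \cite{KY}, with high probability $G_0=b^T(H_0-\mu-i\eta)^{-1}b$ is within $o(1)$ of the Stieltjes transform of the semicircle, uniformly for $|\mu|\le1$. The same is then true of
\[
 G=b^T(H-\mu-i\eta)^{-1}b=G_0/(1+\lambda_HG_0).
\]
Now $\mathrm{Im}\,G=\sum_lb_l^2\eta/((\mu_l-\mu)^2+\eta^2)$. Since this is bounded, every interval of length $\eta$ carries mass $\sum b_l^2=O(\eta)$. Hence $\int_K\mathrm{Im}\,G\,d\mu=\pi\sum_{\mu_l\in K}b_l^2+O(\eta\log n)$ for every interval $K\subset[-1,1]$. Near $\pm1/4$ we have $\mathrm{Im}\,G\asymp1$, and (b) follows.

With respect to Haar measure on the eigenvectors and Lebesgue measure on the eigenvalues, the density of $H$ is proportional to
\[
 \exp\bigl(-cn\|H-\lambda_Hbb^T\|_F^2\bigr)\prod_{l<l'}|\mu_l-\mu_{l'}|.
\]
On a product of cells where the gaps exceed $n^{-4}$, its logarithmic derivative in each $\mu_l$ is $O(n^5)$. That of $|d\mu/d\psi|$ is $O(\delta^{-2})$. There are fewer than $n$ variables, and each moves by at most $n^{-20m}$. This proves (c).
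\end{proof}

\section{Construction of the shifts}
\label{sec::shifts}

The obstacle is that the shifts are real. The logarithm of the magnitude of a multiplier is then concave between its roots, so we cannot act strongly on one window while leaving the other untouched. We let the multiplier oscillate on the windows, and control the oscillation. The first lemma isolates one window. Put $\Lambda=\exp(n^7)$.

\begin{lem}\label{lem::filter}
Let $k\in\{1,2\}$, and let $J\le n^C$ be a power of three. There is a function $w:[-1,1]\to[1/4,1]$, with $w\le1/2$ outside $I_k\cup(-n^{-2},n^{-2})$, and a list of $J$ blocks of $8n^6$ roots in $[-1,1]$, with the following properties.

(a) Every root has magnitude at least $1/\Lambda$. If $i$ blocks end during a stretch of consecutive steps, the multiplier of that stretch is at most $\Lambda w^i$ in magnitude on $[-1,1]$.

(b) The multiplier $F_k$ of the whole list satisfies $0\le F_k\le3w^J$ on $[-1,1]$.

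(c) In any subinterval of the core of length at least $1/J$, the proportion of points with $F_k<\zeta$ is at most $C\sqrt\zeta$.
\end{lem}

\begin{proof}
Take the function that is $1$ on $\{\mu\in I_k:|Y_k|\le3/8\}$ and on $\{|\mu|\le n^{-2}/2\}$, and is $1/4$ elsewhere. Let $w$ be its Bernstein polynomial of degree $d=n^6$ on $[-1,1]$. By Hoeffding's inequality $w$ obeys the stated bounds, and $w\ge1-e^{-n}$ on the core and at $0$.

By the Fej\'er--Riesz theorem, $w(\cos\omega)=|X(e^{i\omega})|^2$ for a real polynomial $X$ of degree at most $d$, with $X(0)>0$ and no zeros in the closed unit disc. Put $\Theta=8d\omega-2\arg X(e^{i\omega})$. Bernstein's inequality and $1/2\le|X|\le1$ give $4d\le d\Theta/d\omega\le12d$. As $\omega$ goes from $0$ to $\pi$, $\Theta$ goes from $0$ to $8d\pi$. Also $w\cos\Theta=\mathrm{Re}\,(e^{4id\omega}X(e^{-i\omega}))^2$ is a polynomial of degree $8d$ in $\mu=\cos\omega$. Therefore
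\[
 B_\phi=w\cdot(2\cos\Theta-2\cos\phi)
\]
has degree $8d$, and all its roots lie in $[-1,1]$.

The blocks are the roots of $B_{\phi_t}$ for $0\le t<J$, with $\phi_t$ as in Lemma~\ref{lem::cos}. Let $\Theta_0$ be the value of $\Theta$ at $\mu=0$. In this proof choose $\phi_0$ so that $\cos J\phi_0=\pm1$ and $|2\cos J\Theta_0-2\cos J\phi_0|\ge2$. Then
\[
 F_k=\Bigl(\frac{w}{w(0)}\Bigr)^J\,\frac{1\mp\cos J\Theta}{1\mp\cos J\Theta_0}.
\]
This gives (b). With the bounds on $d\Theta/d\omega$, it also gives (c).

The product of all the factors $2\cos\Theta_0-2\cos\phi_t$ has magnitude at least $2$. By Lemma~\ref{lem::cos}, every consecutive product of them has magnitude at least $(3J)^{-12}$. So $i$ consecutive whole blocks have multiplier at most $2(3J)^{18}w^i$. Since $|B_\phi|\le4$ on $[-1,1]$, its leading coefficient is at most $4\cdot2^{8d}$. Thus the product of the roots of a block, and so of any subset of them, has magnitude at least $e^{-Cd}$. Any part of a block therefore has multiplier at most $e^{Cd}$, and (a) follows.
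\end{proof}

The second lemma acts on both windows at once. A {\em factor for $I_k$} is a polynomial $2Y_k(\mu)-2\cos\phi$. Its $D_k+1$ roots are real, and in the variable $u_k$ they lie within $O(\delta)$ of $0,1,\dots,D_k$. Only the first root causes oscillation on the window. We move the others slightly to cancel the influence of each window on the other. Put $p=2\cdot3^L$.

\begin{lem}\label{lem::unit}
For $k=1,2$, let $f_k$ be a product of $p_k$ factors for $I_k$, where $1\le p_k\le p$. Let $e\in\{0,1\}$. There are a polynomial $U$ with $U(0)=1$ and numbers $\gamma_k$ with $|\gamma_k|\asymp\delta^{p_k(D_k+2)}$ such that
\[
 \mu^eU(\mu)=\gamma_kf_k(\mu)\bigl(1+O(\delta^{D_k+1})\bigr)\quad\text{on }I_k .
\]
The roots of $U$ are $p_1(D_1+1)$ real numbers within $O(\delta)$ of $\nu_1$ and $p_2(D_2+1)$ real numbers within $O(\delta)$ of $\nu_2$.
\end{lem}

\begin{proof}
Write $f_k=g_k\,\hat q_k(u_k)$, where $\hat q_k(0)=1$ and the roots of $\hat q_k$ are the roots near $1,\dots,D_k$ of one of the factors. The coefficients of $\hat q_k-q_k$ are $O(\delta)$. We seek $U=V/V(0)$ with
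\[
 V=g_1\,\tilde q_1(u_1)\,g_2\,\tilde q_2(u_2).
\]
Here $\tilde q_k$ has degree $D_k$ and constant term $1$. It lies in a fixed closed ball about $q_k$, so small that its roots are real and bounded.

The polynomial $\mu^eg_2\tilde q_2(u_2)$ has bounded degree, and its roots are at distance at least $1/5$ from $\nu_1$. So it equals its value at $\nu_1$ times a polynomial $h_1(u_1)$ with constant term $1$ and other coefficients $O(\delta)$. Define $h_2$ symmetrically. Send $(\tilde q_1,\tilde q_2)$ to the pair of Taylor polynomials at $0$, of degrees $D_k$, of $\hat q_k/h_k$. This map is continuous, and its image is within $O(\delta)$ of $(q_1,q_2)$. By Brouwer's theorem it has a fixed point.

At the fixed point $\tilde q_kh_k=\hat q_k+O(|u_k|^{D_k+1})$. On $I_k$ we have $u_k=O(\delta)$ and $\hat q_k\asymp1$, which gives the stated formula. Finally, $|g_k\tilde q_k(u_k)|\asymp\delta^{-p_k(D_k+2)}$ both at $0$ and at the other centre. This gives the size of $\gamma_k$.
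\end{proof}

Let $\Pi_k$ be the spectral projector of $H$ for $I_k$. For a word $j$, define $j^*$ by $j_i^*=L+1-j_i$. We regard $P_j$ as a function on $I_1$ and $S_j=P_{j^*}^2$ as a function on $I_2$, each extended by zero.

\begin{thm}\label{thm::sum}
There are constants $D_1,D_2$, a power of three $J$ with $n^{20m+1}\le J\le n^C$, a number $\tau>0$, and shifts $\alpha_0,\dots,\alpha_{T-1}$ with $T\le n^C$, all depending only on $n,m,r,\epsilon$, such that the following holds. With high probability $x_T$ is a multiple of $(0,y)+O(1)$, where
\begin{equation}\label{eqn::y}
 y=\sum_j\sum_{i=0}^{D_1-1}(\chi_{j,i}S_jF_2)(H)\;\cQ\bigl(h_{j,i}(H)z_j\bigr)^r,\qquad z_j=(P_jF_1)(H)\,g .
\end{equation}
The functions $h_{j,i}$ on $I_1$ and $\chi_{j,i}$ on $I_2$ are deterministic, and they and their derivatives are $O(1)$. Moreover $|h_{j,0}|\ge1/5$, $\chi_{j,0}\ge1$, and $|h_{j,i}|\le C\delta^i$.
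\end{thm}

\begin{proof}
We assume only that $\vnorm{\cE}\le C$, that $\vnorm g\le n$, and that Lemma~\ref{lem::spectrum}(a) holds. Put $T_0=3^{\ell_0+2Ls}$ and $Z=(nT_0)^{20m}$. Both are polynomial in $n$. Choose the constant $D_2$ so that $\delta^{D_2}\le Z^{-2}$, and let $D_1=(p+1)(D_2+2)$. The list of roots has an opening, a main and a closing stage. We build the main stage first.

{\em The factors.} Number the factors for each window by $\phi_t=\pi/2+2\pi\,\mathrm{rev}(t)$. The main stage has one {\em period} for each word $j$, in lexicographic order. Let $j'$ be the word after $j$. During period $j$, the window $I_1$ receives the factors with $t(j)\le t<t(j')$, in increasing order. The window $I_2$ receives those with $t(j'^*)\le t<t(j^*)$, each twice, in decreasing order.

If $j$ and $j'$ first differ in position $i$, then both $t(j')-t(j)$ and $t(j^*)-t(j'^*)$ lie in $[3^{o_i},3^{o_i+L}]$. So the period can be cut into $3^{o_i}$ {\em units}, each with between $1$ and $p$ factors for each window. In the last period $I_2$ receives all factors with $t<t(j^*)$, twice and in decreasing order, in $3^{o_1}$ units, while $I_1$ receives its next factor in each unit. There are at most $T_0$ units in all, and every index $t$ is less than $T_0$.

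The factors for $I_1$ with $t<t(j^0)$, where $j^0=(1,\dots,1)$, will be supplied by the opening stage. Thus, when period $j$ begins, the factors {\em already applied} on $I_1$ multiply to $P_j$, and the factors {\em still to come} on $I_2$ multiply to $S_j$.

{\em The roots.} Realize each unit by the roots of the polynomial $U$ in Lemma~\ref{lem::unit}, taking those near $\nu_1$ first. Use $e=1$ for the first unit of a period and $e=0$ otherwise. Just before each period insert one step with a very small root $\xi$, which we call a {\em boost}. Its multiplier is $(-1/\xi)\,\mu\,(1-\xi/\mu)$, and the next unit absorbs the factor $\mu$. The first boost is counted in the opening stage.

At the start or end of a unit, let $\sigma_k$ be the product of the numbers $\gamma_k$ and $-1/\xi$ contributed so far by the units and boosts of the main stage. Put $\Phi=\sigma_1^r/\sigma_2$, so that initially $\Phi=1$. Each unit multiplies $|\Phi|$ by at most
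\[
 C\delta^{r(D_1+2)-p(D_2+2)}\le\delta^{D_1},
\]
and by at least $n^{-C}$. Each period has at least $n^{20m}$ units, so at its end
\begin{equation}\label{eqn::gain}
 \exp(-n^{C})\le|\Phi|\le\exp(-n^{20m}).
\end{equation}
We take the next boost to have root $\xi=-\Phi^{1/(r-1)}$. This is real because $r$ is even, and it resets $\Phi$ to $1$. Let $\bar\sigma_k$ and $\bar\Phi$ be the values at the end of the stage.

{\em The sum.} Let $z^\sharp$ be the middle term of (\ref{eqn::expansion}), including its sign, for the main stage and the vector $z=Hz_{j^0}$. We evaluate $\Pi_2z^\sharp$. The relative errors from Lemma~\ref{lem::unit} and from the boosts total $O(1/Z)$. Up to that relative error in each eigencoordinate, at the start of period $j$ we have
\[
 P_{<t}(H)z=\sigma_1Hz_j,\qquad P_{\ge t}(\mu)=\frac{\bar\sigma_2}{\sigma_2}\,\frac{S_j(\mu)}{\mu}\quad\text{on }I_2 .
\]
Let $\xi_0,\dots,\xi_{D_1-1}$ be the first roots of that period. They are all within $O(\delta)$ of $\nu_1$. Define
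\[
 h_{j,i}(\mu)=\mu\prod_{l<i}(1-\mu/\xi_l),\qquad \chi_{j,i}(\mu)=\frac{\mu}{(\mu-\xi_i)\,h_{j,i}(\mu)} .
\]
These have the properties claimed. Since $\Phi=1$, the step with root $\xi_i$ contributes
\[
 \bar\sigma_2\,H^{-1}(\chi_{j,i}S_j)(H)\,\cQ\bigl(h_{j,i}(H)z_j\bigr)^r
\]
to $\Pi_2z^\sharp$. The errors in these terms add up to $O(|\bar\sigma_2|)$.

Consider any other step within a unit. Let $\Phi$ be the value at the start of that unit, and suppose that $i$ of its roots near $\nu_1$ have been used. By Lemma~\ref{lem::cos}, the factors applied on $I_1$ before the unit multiply to at most $(3T_0)^6$. Those to come on $I_2$ after the unit multiply to at most $4(3T_0)^{12}$. So the step contributes at most
\[
 C|\bar\sigma_2|\,|\Phi|\,\delta^{ri-p(D_2+2)}\,n^{m+r}(3T_0)^{6r+12}.
\]
Either $i\ge D_1$ or $|\Phi|\le\delta^{D_1}$. These contributions therefore add up to at most $|\bar\sigma_2|Z\delta^{D_2}$. For a boost, the coefficient $1/\xi$ cancels against the change in $\sigma_2$. Its contribution is at most $Z|\bar\sigma_2\Phi|$ with $\Phi$ as in (\ref{eqn::gain}), which is negligible. Hence
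\begin{equation}\label{eqn::sharp}
 HF_2(H)\Pi_2z^\sharp=\bar\sigma_2\bigl(y+O(1)\bigr),\qquad \|\Pi_2z^\sharp\|\le Z|\bar\sigma_2| .
\end{equation}

{\em The amplitude.} So far we have used nothing about $F_1$ and $F_2$ except $|F_k|\le3$. By Lemma~\ref{lem::local}(b) there is $\Gamma=\exp(n^{O(1)})$, independent of $J$, with the following property. For $0<\rho\le1/\Gamma$, the main stage sends $\rho Hz_{j^0}+O(\rho^{r+1})$ to
\begin{equation}\label{eqn::mainout}
 z^\flat+\rho^rz^\sharp+O(\Gamma\rho^{r+1}),\qquad z^\flat=\Pi_1z^\flat,\qquad\|z^\flat\|\le\rho Z|\bar\sigma_1|+\Gamma\rho^2 .
\end{equation}
Let $f$ be the product of the factors for $I_1$ with $t<t(j^0)$. Enlarge $\Gamma$ so that it also bounds $\exp(n^8)$, $\|z^\sharp\|$, $|\bar\sigma_k|^{\pm1}$, $1/|f(0)|$ and $\max_{[-1,1]}|f|$. Now set $\rho=\Gamma^{-10}$, and choose $J$ so that $2^{-J}\le\rho^{2m}$.

{\em The opening stage.} Take the roots of $F_1$, then those of $f$, then a boost with $\xi=-\tau/(\rho f(0))$. Apply Lemma~\ref{lem::local}(b) to the first two lists and Lemma~\ref{lem::local}(a) to the boost. The vector $\tau g$ is sent to
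\[
 \rho Hf(H)F_1(H)g+O\bigl(\tau\exp(n^{C})\bigr),
\]
with $C$ independent of $\tau$. Choose $\tau=\exp(-n^{O(1)})$ so small that the lemma applies and the error is $O(\rho^{r+1})$. At eigenvalues outside $I_1$ we have $F_1\le3\cdot2^{-J}$. So the result is $\rho Hz_{j^0}+O(\rho^{r+1})$, as required.

{\em The closing stage.} Take the roots of $F_2$. The input $z$, given by (\ref{eqn::mainout}), has norm $\zeta\le2\rho Z|\bar\sigma_1|$, which is smaller than any fixed power of $1/\Lambda$. Unroll Lemma~\ref{lem::local}(a), expand the matrix products in the terms $R_t$, and bound each unperturbed stretch by Lemma~\ref{lem::filter}(a). By induction all intermediate vectors have norm at most $3\Lambda\zeta$. The output is $\tilde F(H)z+O(\Lambda^C\zeta^r)$, where on the spectrum of $H$
\[
 |\tilde F|\le2\Lambda w^J,\qquad|\tilde F-F_2|\le\Lambda^C\zeta^2 .
\]
Here $w\le1/2$ at all eigenvalues outside $I_2$. So $z^\flat$ and $(I-\Pi_2)z^\sharp$ are multiplied by at most $2\Lambda2^{-J}$, and the output is
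\[
 \rho^r\Bigl(F_2(H)\Pi_2z^\sharp+|\bar\sigma_2|\,O\bigl(\Lambda^CZ^r|\bar\Phi|+\Gamma^6\rho\bigr)\Bigr).
\]
By (\ref{eqn::gain}), the quantity inside $O(\cdot)$ tends to zero. We finish with one step with $\alpha=0$. By (\ref{eqn::taylor}) and (\ref{eqn::sharp}), it produces a multiple of $(0,y)+O(1)$.
\end{proof}

Theorem~\ref{thm::sum} says that the iterate has contracted $\cQ$ with $N$ test vectors $z_j$ and added up the results. The two windows run through the same factors in opposite directions, so that both the test vector and the weight given to its response are under control at each of the $N$ times that matter.

\section{Application to approximately-rank-one tensors}
\label{sec::application}

We have
\[
 \cQ z^r=\lambda'(b^Tz)^rb+\mathcal Wz^r,\qquad\lambda'=\tbinom{m-1}r\lambda a_1^{m-1-r}.
\]
The Gaussian tensor $\mathcal W$ is independent of $H$ and $g$, and $\E\langle\mathcal W,\mathcal X\rangle^2\le C\|\mathcal X\|_F^2/n$ for every array $\mathcal X$. Split (\ref{eqn::y}) accordingly as $y=y_{\rm sig}+y_{\rm noise}$. The leading signal terms have a common sign because $r$ is even, while the noise terms largely cancel.

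\begin{thm}\label{thm::snr}
With high probability,
\[
 \vnorm{y_{\rm noise}}\le Nn^{r/4}\delta^{-r},\qquad \vnorm{y_{\rm sig}}\le|\lambda'|N,\qquad |b^Ty_{\rm sig}|\ge|\lambda'|N\delta^{2r+2}.
\]
\end{thm}

\begin{proof}
Condition on $\mathcal G$. By Lemma~\ref{lem::spectrum} we may assume that its part (b) holds and that the phases are independent and uniform.

{\em Noise.} Write each coordinate $v_l^Ty_{\rm noise}$ as $\langle\mathcal W,\mathcal X\rangle$ and compute $\|\mathcal X\|_F$ in the eigenbasis of $H$. Averaging over $\mathcal W$ and $g$, and using $|F_k|\le3$, we get
\[
 \E\vnorm{y_{\rm noise}}^2\le\frac Cn\sum_{\mu_l\in I_2}\ \sum_{\mu_{l_1},\dots,\mu_{l_r}\in I_1}\E K^2,\qquad K=\sum_jk_j\,S_j(\mu_l)\prod_{q=1}^rP_j(\mu_{l_q}),
\]
where $k_j=\sum_i\chi_{j,i}(\mu_l)\prod_qh_{j,i}(\mu_{l_q})$. Evaluate $k_j$ at the midpoints of the cells. This changes $K$ by $O(NM^rn^{-20m})=o(1)$, and makes the $k_j$ bounded constants.

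Always $K^2\le CN^2M^{r+2}$. If some index occurs exactly once among $l_1,\dots,l_r$, average over its phase first. Lemma~\ref{lem::patterns} then gives $\E K^2\le CNM^{r+2}$. Only $O(n^{r/2})$ tuples have no such index. Since $N\asymp n^{r/2}$,
\[
 \E\vnorm{y_{\rm noise}}^2\le CM^{r+2}(Nn^r+N^2n^{r/2})\le CM^{r+2}N^2n^{r/2}.
\]
Markov's inequality and $M\le\delta^{-1/10}$ give the first bound.

{\em Signal.} Put $X_{j,i}=b^Th_{j,i}(H)z_j$ and $\Psi_{j,i}=(\chi_{j,i}S_jF_2)(H)$, so that
\[
 y_{\rm sig}=\lambda'\sum_{j,i}X_{j,i}^r\,\Psi_{j,i}b .
\]
Given $H$, the variable $X_{j,i}$ is a centred Gaussian with variance at most $C\delta^{2i+2}M$. Also $\|\Psi_{j,i}\|\le CM$ and $|b^T\Psi_{j,i}b|\le C\delta^2M$. Hence $\E\vnorm{y_{\rm sig}}\le C|\lambda'|N\delta^rM^{r/2+1}$, which gives the second bound. Similarly,
\begin{equation}\label{eqn::rest}
 \E\sum_j\sum_{i\ge1}X_{j,i}^r\,|b^T\Psi_{j,i}b|\le CN\delta^{2r+2}M^{r/2+1}.
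\end{equation}

The terms $X_{j,0}^r\,b^T\Psi_{j,0}b$ are nonnegative. Fix $j$. By Lemma~\ref{lem::patterns}, a uniform phase has $P_j^2\ge1/2$ with probability at least $1/(2M)$. By Lemma~\ref{lem::filter}(c), an eigenvalue whose cell lies in the core of $I_1$ therefore satisfies both $P_j^2\ge1/2$ and $F_1\ge cM^{-2}$ with probability at least $1/(4M)$. The sum of $b_l^2$ over the eigenvalues that do so has mean at least $c\delta^2/M$, and variance at most $C\eta$ times its mean. With high probability it is at least half its mean. Then $X_{j,0}$ has variance at least $c\delta^2M^{-5}$, and so $X_{j,0}^2\ge\delta^2M^{-6}$ with high probability. The same argument on $I_2$ gives $b^T\Psi_{j,0}b\ge c\delta^2M^{-3}$.

The failure probabilities are uniform in $j$. So with high probability both bounds hold for at least half of the words, and
\[
 \sum_jX_{j,0}^r\,b^T\Psi_{j,0}b\ge cN\delta^{r+2}M^{-3r-3}.
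\]
The right side of (\ref{eqn::rest}) is smaller than this by a factor $O(\delta^rM^{7r/2+4})=o(1)$. The third bound follows.
\end{proof}

We can now prove the main result. In its last part we compare the iteration with a signal-free copy, as is done for Langevin dynamics in \cite{DS,Khoury}.

\begin{thm}\label{thm::main}
Let $m\ge3$, let $r$ be even with $2\le r\le m-1$, and let $0<\epsilon\le1/4$. Put
\[
 \kappa=\frac12-\frac{r}{4(m-1)} .
\]
There are $\tau>0$ and real shifts $\alpha_0,\alpha_1,\dots$, depending only on $n,m,r,\epsilon$, with $\alpha_t=0$ for $t\ge n^C$, that have the following property. If $\cA$ is as in (\ref{eqn::model}) and
\[
 \lambda\ge n^{(m-2)\kappa+\epsilon},
\]
then with high probability the iterates (\ref{eqn::sshopm}) satisfy $|a^Tx_t|=1-o(1)$ for all $t\ge n^C$, and converge linearly to a principal eigenvector of $\cB$.

For odd $m$ and $r=m-1$, the exponent $(m-2)\kappa$ is $(m-2)/4$. For even $m$ and $r=m-2$, it is $m(m-2)/(4(m-1))$.
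\end{thm}

\begin{proof}
Use the shifts of Theorem~\ref{thm::sum}, followed by zeros. The unshifted iteration is homogeneous, so from time $T$ on we may omit the normalization, at the cost of a sign. Restart the clock at $T$, and identify $b$ with $(0,b)$.

Let $\beta=|\lambda'|n^{-r/4}\delta^r$. The hypotheses give $\beta\ge n^{\epsilon-\kappa}\delta^r/(\log n)^m$. Divide the vector $(0,y)+O(1)$ by $2Nn^{r/4}\delta^{-r}\max(1,\beta)$, and write the result as $x_0=\hat x_0+\Delta_0$, where $\hat x_0$ is the part coming from $y_{\rm noise}$. By Theorem~\ref{thm::snr},
\[
 \vnorm{\hat x_0}\le1,\qquad\vnorm{\Delta_0}\le\min(1,\beta),\qquad|b^T\Delta_0|\ge\tfrac13\delta^{2r+2}\min(1,\beta).
\]
With $\omega_t=|b^T\Delta_t|$, we therefore have at $t=0$
\begin{equation}\label{eqn::invariant}
 \omega_t\ge n^{-\kappa},\qquad\vnorm{\Delta_t}\le n^{\epsilon/2}\omega_t .
\end{equation}

Write $\cB=\lambda b^{\otimes m}+\mathcal S+\mathcal N$. Here $\mathcal S$ consists of the entries of $\lambda a^{\otimes m}$ with weights $r+1,\dots,m-1$. The tensor $\mathcal N$ consists of the entries of $\cA$ of weight $2$ and the entries of $\cE$ of weight greater than $r$, so $\vnorm{\mathcal N}=O(1)$. Define
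\[
 x_{t+1}=\cB x_t^{m-1},\qquad\hat x_{t+1}=\mathcal N\hat x_t^{m-1},\qquad\Delta_t=x_t-\hat x_t .
\]
For $t\le2/\epsilon$ we have $\vnorm{\hat x_t}=O(1)$.

Condition on $H$, and take any orthogonal matrix that fixes $e_1$ and sends each $v_l$ to $\pm v_l$. Applying it to $g$ and $\mathcal N$ preserves their joint law. It commutes with all functions of $H$, so it acts on each $\hat x_t$ by the same sign changes. The coordinates of $\hat x_t$ along the $v_l$ thus have independent symmetric signs, and
\[
 \E\bigl[(b^T\hat x_t)^2/\vnorm{\hat x_t}^2\bigm|H\bigr]\le\max_lb_l^2\le C\eta ,
\]
with the ratio read as zero if $\hat x_t=0$. Since $\kappa\le\frac12-\frac1{2(m-1)}$, we have $\sqrt\eta=o(n^{-\kappa})$. So with high probability $b^T\hat x_t=o(n^{-\kappa})$ for all $t\le2/\epsilon$.

Suppose that (\ref{eqn::invariant}) holds and $\vnorm{\Delta_t}\le1$. Then $|b^Tx_t|=(1+o(1))\omega_t$ and $|a_1|=o(\omega_t)$, and
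\[
 \Delta_{t+1}=\lambda(b^Tx_t)^{m-1}b+O(\lambda|a_1|\omega_t^{m-2})+O(\vnorm{\Delta_t}).
\]
The two error terms come from $\mathcal S$ and $\mathcal N$. Since $\lambda\omega_t^{m-2}\ge n^\epsilon$, both are negligible beside the first term. Hence $\omega_{t+1}\ge n^\epsilon\omega_t/2$ and $\vnorm{\Delta_{t+1}}=(1+o(1))\omega_{t+1}$, and (\ref{eqn::invariant}) persists. Within $2/\epsilon$ steps there is a first time with $\vnorm{\Delta_t}>1$. At that time $|a^Tx_t|\ge c\vnorm{x_t}$.

Finally, $\vnorm{\cB/\lambda-a^{\otimes m}}=o(1)$. So the next normalized iterate is within $o(1)$ of $a$, or of $\pm a$ if $m$ is even. On the cap of radius $1/2$ about that point the power map of $a^{\otimes m}$ is constant. The power map of $\cB$ therefore sends the cap into itself with Lipschitz constant $o(1)$, and the iterates converge linearly to the only eigenvector in the cap. Every principal eigenvector of $\cB$ is within $o(1)$ of $\pm a$ by \cite[Theorem~1]{OHara}, so the limit is principal.
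\end{proof}

The starting vector carries no information about $a$. If the coordinate system is chosen at random, then $x_0$ is uniform on the sphere and the theorem applies to every unit vector $a$.

Polynomially many steps cannot be avoided. For $m=3$, once $\cA e_1^2$ is known, each step of (\ref{eqn::sshopm}) costs one contraction of $\cA$. In the range of Theorem~\ref{thm::main}, any method that recovers a uniformly random $a$ needs at least $cn^2/\lambda^4$ contractions \cite{Khoury}.

\section{Conclusion}

Next to a spurious eigenvector, the shifts of SS-HOPM can do much more than decide which fixed points are stable. A sequence of shifts fixed in advance makes one iterate perform the averaging that other local methods perform in separate memory. This lowers the signal-to-noise ratio needed for recovery by a power of $n$ for every $m\ge3$, and reaches the conjectured optimal exponent for every odd $m$. In particular, a lower bound near $n^{(m-2)/2}$ cannot follow merely from the fact that an iteration has no memory and starts with no knowledge of the signal.

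Three questions remain. We have not reached the exponent $(m-2)/4$ for even $m$. We do not know whether the erasure can be dropped: SS-HOPM finds spurious eigenvectors by itself, but they depend on the noise, and our proof needs one that does not. We also do not know whether a schedule exists that works with $O(\log n)$ digits of precision.

\end{document}
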